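\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{\large Sharp Estimations and Convergence of Simultaneous Distributed-Boundary Optimal Controls, Uniformly in the Cost of the Heat Flux}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the simultaneous optimal control of the internal energy $g$ and of a nonnegative heat flux $q$ for steady heat conduction in a smooth bounded domain of $\mathbb R^n$, $n\ge2$. The flux acts on an open portion $\Gamma_2$ of the boundary and has quadratic cost with weight $M$. The complementary portion $\Gamma_1$ has heat transfer coefficient $\alpha\in[1,\infty]$. The cost of $g$ is fixed and the target is of class $C^3$. On compact subsets of $\Gamma_2$ we prove that the optimal fluxes are bounded in $L\log L$ independently of $M$ and $\alpha$, and converge strongly in $L^1$ when $M\to0$. If $\Gamma_1$ and $\Gamma_2$ are unions of boundary components and the boundary temperature is in $H^{3/2}$, the problem with $M=0$ has a unique optimal flux, which is an integrable function. In that case the $L^1$ errors are $O(1/|\log M|)$ when $M\to0$ and $O(1/\log\alpha)$ when $\alpha\to\infty$, each uniformly in the other parameter. No source condition and no hypothesis on the active set is used. The space $L\log L$ and both rates are optimal over bounded families of smooth targets. The main tool is a sharp regularity theorem for the obstacle problem for $(-\Delta)^s$ with a $C^4$ obstacle: the reaction is locally in $L^{1/(2s-2)}$ if $1<s<3/2$, and in $L\log L$ if $s=3/2$.
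\end{abstract}

\textbf{keywords:} Simultaneous optimal control problems, mixed elliptic problems, vanishing control cost, higher order obstacle problems, entropy estimations.

\section{\large Introduction}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Let $\Gamma_2$ be a nonempty open subset of $\Gamma$ whose complement $\Gamma_1$ has positive measure. We call the two portions \emph{separated} if each is a union of connected components of $\Gamma$, as in a shell. The heat conduction problems $P$ and $P_\alpha$ are
\begin{equation}\label{P}
-\Delta u=g\ \text{ in }\Omega,\qquad u|_{\Gamma_1}=b,\qquad -\partial_nu|_{\Gamma_2}=q,
\end{equation}
\begin{equation}\label{Pa}
-\Delta u=g\ \text{ in }\Omega,\qquad -\partial_nu|_{\Gamma_1}=\alpha(u-b),\qquad -\partial_nu|_{\Gamma_2}=q,
\end{equation}
where $b$ is the trace of some $v_0\in H^1(\Omega)$. We regard $P$ as the case $\alpha=\infty$, and always take $\alpha\in[1,\infty]$. Put
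\[
V=H^1(\Omega),\quad H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad U_{ad}=\{q\in Q:q\ge0\},
\]
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv,
\]
and let $u_{(\alpha,g,q)}\in V$ be the variational solution. For a target $z\in C^3(\overline\Omega)$, a fixed $M_1>0$ and a parameter $M>0$, the simultaneous \emph{distributed and Neumann boundary} optimal control problem is
\begin{equation}\label{J}
\min_{(g,q)\in H\times U_{ad}}J_{\alpha,M}(g,q),\qquad
J_{\alpha,M}(g,q)=\frac12\|u_{(\alpha,g,q)}-z\|_H^2+\frac{M_1}2\|g\|_H^2+\frac M2\|q\|_Q^2 .
\end{equation}

Gariboldi and Tarzia (2015), who write $M_2$ for $M$, proved that (\ref{J}) has a unique solution $(g_{\alpha,M},q_{\alpha,M})$, and that this solution and its state $u_{\alpha,M}$ converge strongly when $\alpha\to\infty$ with $M$ fixed. The discrete problem is treated in Bollo, Gariboldi and Tarzia (2023). The estimations of the flux in Gariboldi and Tarzia (2015) carry the factor $1/M$. They leave open whether the convergence is a property of the heat transfer problem or an effect of the last term in (\ref{J}).

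For $M=0$, Clason and Schiela (2017) showed, under a Slater-type condition, that a sign constraint yields optimal controls in the space of measures. Rates for controls when $M\to0$ are usually derived from a source condition or from a hypothesis on the level sets of the unknown adjoint state, see Wachsmuth and Wachsmuth (2011).

The limit $M=0$ is an obstacle problem on $\Gamma_2$ for an operator whose principal part is a multiple of $(-\Delta)^{3/2}$. For higher order obstacle problems, bounded second derivatives were obtained by Frehse (1973), Caffarelli and Friedman (1979) and Schild (1984). For $(-\Delta)^s$ with $1<s<2$, Danielli, Haj Ali and Petrosyan (2023) proved that the solution is in $C^{1,1}_{loc}\cap H^{1+s}$, which places the reaction in the negative space $H^{1-s}$. For the related Riesz equilibrium problems, Balagu\'e, Carrillo, Laurent and Raoul (2013) bounded the dimension of the support from below. Chafa\"i, Matzke, Saff, Vu and Womersley (2024) found that, for regular radial fields, the support can be a sphere only in the range corresponding to $s>3/2$.

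In Section 2 we reduce the optimality system to an equation on $\Gamma$ whose operator depends neither on $\alpha$ nor on $M$.

In Section 3 we determine the integrability of the reaction for $1<s\le3/2$, and we treat the penalized problem uniformly in $M$. For every compact $\Sigma\subset\Gamma_2$ we obtain
\begin{equation}\label{main1}
\sup_{\alpha\in[1,\infty],\ M>0}\ \int_\Sigma q_{\alpha,M}\log(2+q_{\alpha,M})<\infty .
\end{equation}
We also show that, among optimal solutions, the flux in $L^1(\Sigma)$ depends on $(g,u)\in H\times H$ with the modulus of continuity
\[
\omega(t)=\frac1{\log(2+1/t)},\qquad \omega(0)=0 .
\]

In Section 4 we prove that $q_{\alpha,M}$ has a strong limit $q_{\alpha,0}$ in $L^1_{loc}(\Gamma_2)$ when $M\to0$. For separated portions and $b\in H^{3/2}(\Gamma_1)$, this limit is the optimal flux for $M=0$, and
\begin{equation}\label{main2}
\|q_{\alpha,M}-q_{\alpha,0}\|_{L^1(\Gamma_2)}\le C\omega(M),\qquad
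\|q_{\alpha,M}-q_{\infty,M}\|_{L^1(\Gamma_2)}\le C\omega(1/\alpha),
\end{equation}
with $C$ independent of $\alpha$ and of $M\ge0$.

In Section 5 we show, for constant $b$, that (\ref{main1}) and (\ref{main2}) cannot be improved. A single smooth target defeats any proposed improvement of (\ref{main1}) or of the rate in $M$. The rate in $\alpha$ is attained along a bounded family of smooth targets.

Thus, for separated portions, the Robin approximation of the optimal flux does not depend on penalizing the flux, and its uniform rate is exactly logarithmic. We make no claim at the points where $\Gamma_1$ meets $\overline{\Gamma_2}$, nor about the smoothness of the boundary of the active set.

The proofs rest on two differential inequalities for the solution $W\ge0$ of the obstacle problem: $\sqrt W$ is almost subharmonic, and a length comparable to $\sqrt{W/\Delta W}$ is almost a subsolution of a weighted equation. The idea of deriving a second order sign from a fourth order inequality is taken from Gursky and Malchiodi (2015). The passage from a weighted integral over $\{W>0\}$ to a bound on the density resembles the criterion of Benedicks (1980).

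\section{\large Optimality Conditions and Reduction to the Boundary}

In statements on (\ref{J}), constants may depend on $\Omega,\Gamma_1,b,M_1$, on the compact sets and cutoff functions involved, and on a bound for $\|z\|_{C^3}$. They never depend on $\alpha$ or $M$. The norm of $H^t(\Gamma)$ is $\|\cdot\|_t$, and $x^\pm=\max(\pm x,0)$. The adjoint state $p$ solves $-\Delta p=u-z$ with the homogeneous boundary conditions of (\ref{P}) or (\ref{Pa}).

\begin{lem}\label{basic}
a) The optimal control, state and adjoint state satisfy
\[
g=-p/M_1,\qquad q=p^+/M\ \text{ on }\Gamma_2,\qquad \|g\|_H+\|u\|_H+\|p\|_H+M^{1/2}\|q\|_Q\le C .
\]
b) For $\chi\in C_c^\infty(\Gamma_2)$ there is a bounded linear map $R_\chi:H\times H\to H^{-3/2}(\Gamma)$, independent of $\alpha$, such that $\chi q=R_\chi(g,u_{(\alpha,g,q)})$ for all $(g,q)\in H\times Q$.
\end{lem}

\begin{proof}
a) The two identities are the pointwise form of the optimality conditions in Theorems 2.1 and 2.2 of Gariboldi and Tarzia (2015). Testing the state equation with $u_{(\alpha,0,0)}-v_0$ bounds $u_{(\alpha,0,0)}$ in $V$. The estimation then follows from $J_{\alpha,M}(g,q)\le J_{\alpha,M}(0,0)$.

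b) For $\varphi\in H^{3/2}(\Gamma)$ let $\Psi\in H^2(\Omega)$ be a bounded linear lifting with $\Psi=\chi\varphi$ and $\partial_n\Psi=0$ on $\Gamma$. Since $\Psi=0$ on $\Gamma_1$, the state equation gives $(q,\chi\varphi)_Q=(g,\Psi)_H+(u,\Delta\Psi)_H$.
\end{proof}

Let $\kappa=M_1^{-1/2}$. By Lemma \ref{basic}, the function $w=u+i\kappa p$ satisfies
\begin{equation}\label{complex}
(-\Delta-i\kappa)w=-i\kappa z\ \text{ in }\Omega,\qquad \partial_nw=-q\ \text{ on }\Gamma_2 .
\end{equation}
Let $\mathcal P\mu$ solve $(-\Delta-i\kappa)\mathcal P\mu=0$ in $\Omega$ with $\partial_n\mathcal P\mu=\mu$ on all of $\Gamma$. For real $\mu$ put
\[
T\mu=\kappa^{-1}\im\mathcal P\mu\,|_\Gamma .
\]
Green's formula gives $T=\mathcal P^*\mathcal P$. In the calculus of Boutet de Monvel (1971), $\mathcal P$ is a Poisson operator with principal symbol-kernel $|\xi|^{-1}e^{-|\xi|x_n}$. Hence $T$ is a classical pseudodifferential operator on $\Gamma$, with principal symbol
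\[
\int_0^\infty|\xi|^{-2}e^{-2|\xi|x_n}dx_n=\tfrac12|\xi|^{-3}.
\]
It is real, symmetric, nonnegative and injective. Therefore $\langle T\mu,\mu\rangle=\|\mathcal P\mu\|_{L^2}^2$ is comparable to $\|\mu\|_{-3/2}^2$.

\begin{thm}\label{reduction}
Let $O\Subset\Gamma_2$ be open, and let $\chi\in C_c^\infty(\Gamma_2)$ be nonnegative and equal to $1$ near $\overline O$. For the optimal solution put $W=-\chi p|_\Gamma$. Then
\[
W=T(\chi q)+\phi,\qquad M\chi q=W^-,\qquad \|\phi\|_{5/2}+\|\phi\|_{C^4(\overline O)}\le C .
\]
\end{thm}

\begin{proof}
Take $\chi_1\in C_c^\infty(\Gamma_2)$ equal to $1$ near $\supp\chi$. By Lemma \ref{basic}, $\|\chi_1q\|_{-3/2}\le C$. So $w_1=w+\mathcal P(\chi_1q)$ is bounded in $L^2(\Omega)$. It solves the equation in (\ref{complex}), with $\partial_nw_1=0$ near $\supp\chi$. Local Schauder estimates bound $w_1$ in $C^4$ near $\supp\chi$. Taking imaginary parts, we get $W=T(\chi q)+\phi$ with
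\[
\phi=-\kappa^{-1}\chi\im w_1+[\chi,T](\chi_1q).
\]
The commutator has order $-4$, so the last term is bounded in $H^{5/2}(\Gamma)$. Near $\overline O$ it equals $T((\chi_1-\chi)q)$, which is bounded in $C^4(\overline O)$ by pseudolocality. Finally $M\chi q=\chi p^+=W^-$.
\end{proof}

\section{\large Estimations}

In Subsections 3.1 and 3.2, $\Gamma$ is any closed Riemannian manifold of dimension $d\ge1$, and $\Delta$ is its Laplace--Beltrami operator. We write $r=r(x,y)$ for the minimum of $1$ and the geodesic distance, and $B_t(y)$ for balls. We fix
\[
0<\beta\le1,\qquad s=1+\beta/2 .
\]
Let $T$ be a real, symmetric, positive definite classical pseudodifferential operator whose principal symbol is a positive constant times $|\xi|^{-2s}$. Its inverse $\Lambda=T^{-1}$ has order $2+\beta$. The control problem is the case $d=n-1$, $\beta=1$.

We use the standard description of kernels, see Taylor (2011, Chapter 7). The kernel of a classical operator of order $m$ is smooth off the diagonal, and its derivatives of order $j$ are $O(r^{-d-m-j})$ if $d+m+j>0$. If the principal symbol is $|\xi|^m$, the kernel is continuous for $m<-d$ and equals $c\log(1/r)+O(1)$, with $c>0$, for $m=-d$. For $m>-d$ it equals $(c_m+o(1))r^{-d-m}$, where $c_m>0$ if $m<0$ and $c_m<0$ if $0<m<2$.

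In particular the kernel of $T$ is bounded below, and the kernel $k$ of $-\Delta T$ satisfies, off the diagonal,
\begin{equation}\label{kernel}
ck_0(r)-C\le k\le Ck_0(r),\qquad |\nabla_x^2k|\le Cr^{\beta-d-2},\qquad \Delta_xk\ge cr^{\beta-d-2}-C .
\end{equation}
Here $k_0(r)=r^{\beta-d}$, except for $d=\beta=1$, where $k_0(r)=\log(e/r)$ and $k=c\log(1/r)+O(1)$.

\subsection{Estimations with respect to the obstacle problem}

Let $O\subset\Gamma$ be open and $\phi\in C^4(\overline O)$. We consider a nonnegative measure $\mu\in H^{-s}(\Gamma)$ such that
\begin{equation}\label{obstacle}
W:=T\mu+\phi\ge0\ \text{ in }O,\qquad \langle\mu,\eta W\rangle=0\quad\forall\eta\in C_c^\infty(O).
\end{equation}
Let $\Sigma\subset O$ be compact. Constants depend only on $\Gamma,T,O,\Sigma$ and on bounds for $\mu(\Gamma)$ and $\|\phi\|_{C^4}$.

\begin{thm}\label{sharp}
In $O$ the measure $\mu$ has a density $q$, with the following properties.

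a) If $\beta<1$, then $\int_\Sigma q^{1/\beta}\le C$.

b) If $\beta=1$, then $\int_\Sigma q\log(2+q)\le C$.

c) If $\beta=1$, let $G_\delta$ be the set of $y\in\Sigma$ such that $W=0$ and $q\ge\delta$ in $B_\delta(y)$, and let $U_\delta$ be its $\delta/2$-neighborhood. Then, for small $\delta$,
\[
\mu(\Sigma\setminus G_\delta)\le\frac C{\log(1/\delta)},\qquad \|q\|_{H^1(U_\delta)}\le C\delta^{-d-4}.
\]
\end{thm}

The proof needs four lemmas. Fix open sets $\Sigma\subset O_3\Subset O_2\Subset O_1\Subset O$. Fix $t_0>0$ such that $8t_0$ is small compared with $1$, with the injectivity radius, and with the distance from each of these sets to the complement of the next. Define
\[
I(x,t)=\int\big(t+r(x,y)\big)^{\beta-d-2}d\mu(y),\qquad I(x)=I(x,0).
\]
Then $I(x,t)$ is nonincreasing in $t$, and $I\ge I(y,t)$ in $B_t(y)$. The first lemma follows the classical argument of Frehse (1973) and Caffarelli and Friedman (1979).

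\begin{lem}\label{first}
In $O_1$ the function $W$ is $C^1$, vanishes on $\supp\mu$, and satisfies $W+|\Delta W|\le C$ and $|\nabla W|^2\le CW$. In $O_1\cap\{W>0\}$ it is $C^4$, and
\begin{equation}\label{bih}
\Delta^2W\le C-cI .
\end{equation}
\end{lem}

\begin{proof}
The function $f=\Delta\phi-\int k(\cdot,y)\,d\mu(y)$ represents $\Delta W$. It is upper semicontinuous and bounded above. By (\ref{obstacle}), $\mu$ vanishes on every ball in $O$ where $W$ has a positive essential lower bound. If $f(y)<0$, then $W\ge0$ is strictly superharmonic near $y$, so it has such a bound near $y$. Hence $f\ge0$ on $O\cap\supp\mu$, and $\int k_0(r(y,\cdot))\,d\mu\le C$ for $y$ in that set.

Let $x$ belong to a compact subset of $O$, and let $y$ be a nearest point of $\supp\mu$. Either $r(x,y)\ge c$, or $y\in O$ and $r(y,\cdot)\le2r(x,\cdot)$ on $\supp\mu$. In both cases $\int k_0(r(x,\cdot))\,d\mu\le C$. Thus $f$ is locally bounded. Since $\|W\|_{L^1(O)}\le C$, the function $W$ is locally bounded in $C^1$, and it vanishes on $O\cap\supp\mu$.

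The Harnack inequality and the interior gradient estimate give $|\nabla W(x)|\le C(W(x)/t+t)$ for $x\in O_1$ and $t\le t_0$. Minimizing in $t$ gives $|\nabla W|^2\le CW$. Finally, (\ref{bih}) follows from (\ref{kernel}).
\end{proof}

From now on we write $f=\Delta W$ and $v=\sqrt W$, and we put $h=\Delta v$ in $\{W>0\}$.

\begin{lem}\label{root}
There are constants $C_1,\varepsilon_0>0$ with the following properties.

a) $h\ge-C_1$ in $O_2\cap\{W>0\}$.

b) If $y\in\Sigma$, $t\le t_0$, $I(y,t)\ge1/\varepsilon_0$ and $\sup_{B_t(y)}W\le\varepsilon_0t^4I(y,t)$, then $W=0$ in $B_{t/2}(y)$.
\end{lem}

\begin{proof}
\textbf{Step 1.} By Lemma \ref{first}, $|\nabla v|\le C$ and $|h|\le C/v$. Let $\mathcal L=v\Delta+4\nabla v\cdot\nabla$. Bochner's formula gives
\[
\tfrac12\Delta^2W=\mathcal Lh+h^2+2|\nabla^2v|^2+2\,\mathrm{Ric}(\nabla v,\nabla v).
\]
Since $|\nabla^2v|^2\ge h^2/d$, we obtain from (\ref{bih})
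\begin{equation}\label{Lh}
\mathcal Lh\le C_0-c_0I-(1+2/d)h^2 .
\end{equation}
Let $B=B_\tau(x)$ with $x\in O_2$ and $\tau\le t_0$. Put $\eta=1-r(x,\cdot)^2/\tau^2$, $\gamma=1+1/d\in(1,2]$ and $\zeta_0=v^{-\gamma}\eta^{-2}$. From $\mathcal L\log v=h+3|\nabla v|^2/v$ we get
\begin{equation}\label{barrier}
\frac{\mathcal L\zeta_0}{\zeta_0}\le-\gamma h-\gamma(3-\gamma)\frac{|\nabla v|^2}v+\frac{C|\nabla v|}{\tau\eta}+\frac{Cv}{(\tau\eta)^2}\le\gamma h^-+\frac{Cv}{(\tau\eta)^2}.
\end{equation}
Let $\zeta=A\eta^{-2}+\sigma\zeta_0$ with constants $A\ge0$ and $\sigma>0$, and let $m\ge0$. We claim that, if
\begin{equation}\label{two}
\mathcal L\zeta\le\gamma\zeta h^-+\frac{\zeta^2}{8d},\qquad c_0I+\frac{\zeta^2}{8d}>C_0+3dm^2
\end{equation}
in $B\cap\{v>0\}$, then $h\ge m-\zeta$ in that set.

Indeed, $m-h-\zeta$ tends to $-\infty$ at the boundary of the set, because $\gamma>1$ and $|h|\le C/v$. At a positive maximum we would have $\zeta<m+h^-$, and (\ref{Lh}) would give
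\[
0\ge\mathcal L(m-h-\zeta)\ge c_0I-C_0+\frac{(h^-)^2}d-2mh^--\frac{\zeta^2}{8d}.
\]
Since $(h^-)^2/d-2mh^-\ge(m+h^-)^2/(4d)-3dm^2$, this contradicts (\ref{two}).

\textbf{Step 2.} Take $\tau=t_0$ and $m=0$. By (\ref{barrier}) and $\mathcal L\eta^{-2}\le C\eta^{-4}$,
\[
\mathcal L\zeta\le\gamma\zeta h^-+C\eta^{-2}\zeta\le\gamma\zeta h^-+C\zeta^2/A .
\]
So (\ref{two}) holds for a large $A$ independent of $\sigma$. Letting $\sigma\to0$ and evaluating at $x$ proves a).

\textbf{Step 3.} Let $\lambda=I(y,t)$ be large. We show that, for a small constant $\varepsilon_1$,
\begin{equation}\label{quarter}
B_\tau(x)\subset B_t(y),\quad S:=\sup_{B_\tau(x)}v\le\varepsilon_1\sqrt\lambda\,\tau^2\quad\Longrightarrow\quad v(x)\le S/4 .
\end{equation}
We may assume $S>0$. Take $A=0$, $\sigma=C_2S^{1+\gamma}/\tau^2$ and $m=c\sqrt\lambda$. Then $\zeta\ge C_2S/(\tau\eta)^2$. By (\ref{barrier}) and $I\ge\lambda$, (\ref{two}) holds if $C_2$ is large and $c$ is small.

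In $D=B_{\tau/2}(x)\cap\{v>S/4\}$ we have $\zeta\le CS/\tau^2\le m/2$, hence $\Delta v\ge m/2$. We now use the nondegeneracy argument of Caffarelli (1998). For a small $c'>0$, the function $v-c'm\,r(x,\cdot)^2$ is subharmonic in $D$. If $x\in D$, its maximum exceeds $S/4$, so it is attained on $\partial B_{\tau/2}(x)$. This gives $S\ge c'm\tau^2/4$, which is false for small $\varepsilon_1$. Thus (\ref{quarter}) holds.

If $16\sqrt{\varepsilon_0}\le\varepsilon_1$, we can apply (\ref{quarter}) successively with $\tau=2^{-j}t$, $j\ge2$. Each step reduces the radius by $\tau$ and divides the bound for $v$ by $4$. Hence $v=0$ in $B_{t/2}(y)$.
\end{proof}

In $O_2\cap\{W>0\}$ we have $f=2vh+2|\nabla v|^2\ge-2C_1v$. We define there
\[
F=f+4C_1v\ge2C_1v,\qquad \rho=\frac v{\sqrt F}\le C\sqrt v ,
\]
and we put $\rho=0$ where $W=0$.

\begin{lem}\label{marc}
The function $\mathcal R(y)=\int_{O_3}\rho(x)\,r(x,y)^{\beta-d-2}dx$ satisfies $\int\mathcal R\,d\mu\le C$.
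\end{lem}

\begin{proof}
In $O_2\cap\{W>0\}$ we have $F\nabla\rho=\sqrt F\,\nabla v-v\nabla\sqrt F$. Since $\Delta F=\Delta f+4C_1h$,
\[
\operatorname{div}(F\nabla\rho)=\frac{F-2C_1v}{\sqrt F}\,h-\frac\rho2\Delta f+\frac{\rho|\nabla F|^2}{4F}.
\]
The coefficient of $h$ lies between $0$ and $\sqrt F\le C$. So Lemma \ref{root} a) and (\ref{bih}) give
\[
\operatorname{div}(F\nabla\rho)\ge-C+c\rho I+\frac{\rho|\nabla F|^2}{4F}.
\]
Let $\eta\in C_c^\infty(O_2)$ be nonnegative and equal to $1$ on $O_3$. Let $\vartheta$ be smooth and nondecreasing, with values in $[0,1]$, and zero near $0$. Since $\rho\le C\sqrt v$, the function $\eta^2\vartheta(\rho)$ has compact support in $\{W>0\}$. Multiply by it and integrate by parts. The term $-\int\eta^2\vartheta'(\rho)F|\nabla\rho|^2$ is nonpositive, so
\[
\int\eta^2\vartheta(\rho)\Big(c\rho I+\frac{\rho|\nabla F|^2}{4F}\Big)\le C+\int\vartheta(\rho)\,\eta|\nabla\eta|\big(2\sqrt F|\nabla v|+\rho|\nabla F|\big).
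\]
The last term is absorbed, because $\eta|\nabla\eta||\nabla F|\le\eta^2|\nabla F|^2/(4F)+F|\nabla\eta|^2$. Letting $\vartheta$ increase to $1$ on $(0,\infty)$ gives $\int_{O_3}\rho I\le C$. By Fubini's theorem this is the assertion.
\end{proof}

For $y\in\Sigma$ we abbreviate
\[
B_t=B_t(y),\qquad I_t=I(y,t),\qquad S(t)=\sup_{B_t}W,\qquad \bar\rho(t)=t^{-d-1}\int_{B_t}\rho .
\]

\begin{lem}\label{local}
For $t\le4t_0$ we have
\[
S(t/2)\le Ct^{-d}\int_{B_t}W+Ct^4,\qquad t^{-d}\int_{B_t}W\le C\bar\rho(t)\big[S(2t)+t^4(I_t+1)\big].
\]
\end{lem}

\begin{proof}
The function $v$ is continuous and nonnegative, so Lemma \ref{root} a) gives $\Delta v\ge-C_1$ in $O_2$ in the sense of distributions. The first inequality is the local maximum principle for $v$.

Let $x\in B_t$ with $W(x)>0$. Take a smooth probability measure $\psi\,dx'$ supported in $B_t(x)$ and radial in normal coordinates at $x$, with $\psi+t^2|\Delta\psi|\le Ct^{-d}$. For $y'\ne x$,
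\[
\int\psi(x')k(x',y')\,dx'-k(x,y')\le Ct^2\big(t+r(x,y')\big)^{\beta-d-2}.
\]
For $r(x,y')\ge2t$ this follows from Taylor's formula and (\ref{kernel}). For $r(x,y')<2t$ it follows from $-C\le k\le Cr^{\beta-d}$, or from $k=c\log(1/r)+O(1)$ when $d=\beta=1$. Integrating in $\mu$ and using $\Delta\phi\in C^2$, we get
\[
f(x)\le\int W\Delta\psi+Ct^2(I_t+1)\le Ct^{-2}\big[S(2t)+t^4(I_t+1)\big].
\]
The same bound holds for $F(x)$, because $v\le t^{-2}W+t^2$. Finally $W=\rho\sqrt{WF}\le(\rho/t)(W+t^2F)$, and we integrate over $B_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\textbf{Step 1.} Let $\xi\in C_c^\infty(O_1)$ be equal to $1$ on $O_2$. Then
\begin{equation}\label{repr}
\mu=\Lambda(\xi W)+q_1,\qquad q_1=-\Lambda(\xi\phi)+\Lambda\big((1-\xi)T\mu\big).
\end{equation}
Since $\Lambda$ has order at most $3$, $q_1$ is bounded in $C^{1/2}(O_3)\cap H^1(O_3)$. For $y\in\Sigma\cap\supp\mu$ define the nonincreasing function
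\[
\Theta(t)=1+\int_{O_1}\frac{W(x)\,dx}{\max(t,r(x,y))^{d+2+\beta}} .
\]
A standard cutoff $\psi$ between $B_t$ and $B_{2t}$ satisfies $|\Lambda\psi|\le Ct^d\max(t,r(\cdot,y))^{-d-2-\beta}$. Testing (\ref{repr}) with it gives
\begin{equation}\label{dens}
\mu(B_t)\le Ct^d\Theta(t),\qquad t\le t_0 .
\end{equation}
Consequently $I_t\le C\int_t^\infty\mu(B_\tau)\tau^{\beta-d-3}d\tau\le Ct^{\beta-2}\Theta(t)$. The first inequality of Lemma \ref{local} gives $S(2t)\le Ct^{2+\beta}\Theta(t)$. The second one then gives
\begin{equation}\label{ode}
-\Theta'(t)=(d+2+\beta)\,t^{-d-3-\beta}\int_{B_t}W\le C\,\frac{\bar\rho(t)}t\,\Theta(t).
\end{equation}
Moreover $\Theta(t_0)\le C$, and $\int_0^{t_0}\bar\rho(t)\,t^{\beta-2}dt\le C\mathcal R(y)$ by Fubini's theorem.

If $\beta=1$, integration of (\ref{ode}) yields $\log\Theta(0^+)\le C+C\mathcal R(y)$. If $\beta<1$, let $\nu=1/\beta-1$. Since $W\le Cr(\cdot,y)^2$, we have $\Theta(t)\le Ct^{-\beta}$, that is, $\Theta^\nu\le Ct^{\beta-1}$. Hence $-(\Theta^\nu)'\le C\bar\rho(t)t^{\beta-2}$, and $\Theta(0^+)^\nu\le C+C\mathcal R(y)$.

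By (\ref{dens}) and Lemma \ref{marc}, $\mu$ has finite upper density at $\mu$-almost every point of $\Sigma$. As $\Sigma$ is arbitrary, $\mu$ has a density $q$ in $O$. Also $q(y)\le C\Theta(0^+)$ for $\mu$-almost every $y\in\Sigma$. Integrating the bounds for $\Theta(0^+)$ with respect to $\mu$ proves a) and b).

\textbf{Step 2.} Let $\beta=1$ and let $L$ be large. We discard the points $y\in\Sigma$ with $\mathcal R(y)>L$; they have $\mu$-measure at most $C/L$. We also discard those for which $\mu(B_t(y))<e^{-L}t^d$ for some $t\le t_0$. By Vitali's lemma they are covered by such balls with the balls $B_{t/5}(y)$ disjoint, so they have $\mu$-measure at most $Ce^{-L}$.

Let $y$ be one of the remaining points. For $t\le e^{-2L}$ we have $I_t\ge ce^{-L}/t\ge ce^L$. Put $X(t)=S(t)/(t^4I_t)$. By monotonicity and by Lemma \ref{local},
\[
X(t/4)\le4^4X(t),\qquad X(t/4)\le C\bar\rho(t/2)\big(X(t)+1\big)+Ce^{-L}.
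\]
So there is a constant $\varepsilon_2>0$ such that $X(t)>\varepsilon_0$ and $\bar\rho(t/2)\le\varepsilon_2$ imply $X(t/4)\le X(t)/2$.

Let $\tau_j=4^{-j}e^{-2L}$. Since $\sum_j\bar\rho(\tau_j/2)\le C\mathcal R(y)\le CL$, at most $CL$ indices have $\bar\rho(\tau_j/2)>\varepsilon_2$. Also $X(\tau_0)\le Ce^{8L}$. Hence $X(\tau_j)\le\varepsilon_0$ for some $j\le CL$. By Lemma \ref{root} b), $W=0$ in $B_t(y)$ for some $t\ge e^{-CL}$.

By the kernel bounds, $\Lambda(\xi W)$ has $C^1$ norm at most $Ct^{-d-4}$ in $B_{t/2}(y)$. By (\ref{repr}), $q$ has $C^{1/2}$ norm at most $e^{CL}$ there. The lower bound on $\mu(B_\tau(y))$, with $\tau\to0$, gives $q(y)\ge ce^{-L}$. Therefore $y\in G_\delta$ for $\delta=e^{-C'L}$ with a suitable constant $C'$. This proves the first estimation in c). The second follows from (\ref{repr}) and the same kernel bound.
\end{proof}

\begin{cor}\label{euclid}
Let $1<s\le3/2$, let $U\subset\mathbb R^d$ be open, and let $\varphi\in C^4(U)$. Suppose that $u\in H^s(\mathbb R^d)$ satisfies $u\ge\varphi$ and $(-\Delta)^su\ge0$ in $U$, and $\langle(-\Delta)^su,\eta(u-\varphi)\rangle=0$ for all $\eta\in C_c^\infty(U)$. Then, locally in $U$, $(-\Delta)^su$ belongs to $L^{1/(2s-2)}$ if $s<3/2$, and to $L\log L$ if $s=3/2$.
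\end{cor}

\begin{proof}
Regard a small ball of $U$ as a subset of a flat torus. Let $T$ be the Fourier multiplier $\max(1,|\xi|)^{-2s}$, and let $\mu=\chi(-\Delta)^su$ with a cutoff $\chi\ge0$. By pseudolocality, $u-T\mu$ is smooth in the interior of $\{\chi=1\}$. So Theorem \ref{sharp} applies to $W=u-\varphi$.
\end{proof}

\subsection{Estimations with respect to the penalized problem}

Let $\beta=1$ and $\phi\in H^{5/2}(\Gamma)\cap C^4(\overline O)$. Constants now depend on $\phi$ only through these two norms. For $M>0$ let $q_M$ minimize $\frac12\langle Tq,q\rangle+\frac M2\|q\|_0^2+\langle\phi,q\rangle$ over nonnegative $q\in L^2(\Gamma)$. It is the unique solution of
\begin{equation}\label{pen}
Mq_M=W_M^-,\qquad W_M=Tq_M+\phi .
\end{equation}
The function $W_M$ changes sign, so Lemma \ref{root} does not apply to it. We compare $q_M$ with its limit on the set $G_\delta$ instead.

\begin{lem}\label{energy}
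We have
\[
\|q_M\|_{L^1}+\|q_M\|_{-1/2}+M^{1/6}\|q_M\|_0+M^{1/2}\|q_M\|_1\le C .
\]
There is a nonnegative $q_0\in H^{-1/2}(\Gamma)$ which satisfies (\ref{obstacle}) and $\|q_M-q_0\|_{-3/2}\le CM^{1/3}$.
\end{lem}

\begin{proof}
Write $q=q_M$. From $W_Mq=-Mq^2$ we get $\|q\|_{-3/2}^2+M\|q\|_0^2\le C$, and then $\int q\le C$. By (\ref{pen}), $q\in H^1(\Gamma)$ and $DW_M\,Dq=-M|Dq|^2$ for every smooth vector field $D$. Thus
\[
\langle TDq,Dq\rangle+M\|Dq\|_0^2=-\langle[D,T]q+D\phi,Dq\rangle\le C\|Dq\|_{-3/2}.
\]
Using finitely many fields which span the tangent spaces, we obtain $\|q\|_{-1/2}^2+M\|q\|_1^2\le C$. Interpolation gives the bound for $\|q\|_0$.

For $M/2\le M'\le M$, (\ref{pen}) implies
\[
c\|q_M-q_{M'}\|_{-3/2}^2\le\int(W_M-W_{M'})(q_M-q_{M'})\le(M+M')\int q_Mq_{M'}\le CM^{2/3}.
\]
A dyadic sum gives the limit $q_0$ and the rate. Then $W_M\to W_0=Tq_0+\phi$ in $H^{3/2}(\Gamma)$. Since $\|W_M^-\|_0\to0$ and $\int\eta q_MW_M=-M\int\eta q_M^2\to0$, (\ref{obstacle}) holds.
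\end{proof}

\begin{thm}\label{uniform}
Let $\Sigma\subset O$ be compact and $\chi\in C_c^\infty(O)$. For all $M>0$:

a) $\|q_M-q_0\|_{L^1(\Sigma)}\le C\omega(M)$.

b) $\int_\Sigma q_M\log(2+q_M)\le C$.

c) $\|\chi q_M-e^{t^2\Delta}(\chi q_M)\|_{L^1(\Gamma)}\le C\omega(t)$ for $0<t\le1$.
\end{thm}

\begin{proof}
\textbf{Step 1.} In a) we may assume that $M$ is small. Put $e=q_M-q_0$ and $w=W_M-W_0=Te$. By Lemma \ref{energy} and interpolation,
\[
\|w\|_{3/2}\le CM^{1/3},\qquad \|e\|_{-1}\le CM^{1/6}.
\]
Let $G_\delta$ and $U_\delta$ be given by Theorem \ref{sharp} c) for $q_0$ and a compact neighborhood $\Sigma'\subset O$ of $\Sigma$. We write $\lesssim$ for an inequality up to a factor $C\delta^{-C}$. We use a local energy method with absorption, in the spirit of Bernis (1982).

In $U_\delta$ we have $W_0=0$. So $w=w^+-Mq_M$ and $w^+q_M=0$ there, which gives
\begin{equation}\label{ident}
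we+Me^2+q_0w^+=-Mq_0e\qquad\text{in }U_\delta .
\end{equation}
Take cutoffs $\eta_0,\eta_1,\ldots\in C_c^\infty(U_\delta)$ with values in $[0,1]$, equal to $1$ on $G_\delta$, and with derivatives of order $j$ bounded by $C_j\delta^{-j}$. We require $\eta_k=1$ on the $c\delta$-neighborhood of $\supp\eta_{k+1}$. The number of cutoffs used will depend only on $d$. With $w_k=\eta_kw$ and $\eta=\eta_{k+1}$,
\[
\int\eta^2we=\langle\Lambda w_{k+1},w_{k+1}\rangle-\langle[\Lambda,\eta]w_k,\eta w_k\rangle+\langle\Lambda(w-w_k),\eta^2w\rangle .
\]
The commutator has order $2$, so the second term is $\lesssim\|w_k\|_1^2$ in absolute value. In the third term the supports are at distance at least $c\delta$, so it is $\lesssim M^{1/3}\|w_k\|_{L^1}$. Also $M|\langle e,\eta^2q_0\rangle|\lesssim M^{7/6}$. Multiplying (\ref{ident}) by $\eta^2$ and using $q_0\ge\delta$, we obtain
\begin{equation}\label{cacc}
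\|w_{k+1}\|_{3/2}^2+M\|\eta e\|_0^2+\int\eta^2w^+\lesssim\|w_k\|_1^2+M^{1/3}\|w_k\|_{L^1}+M^{7/6}.
\end{equation}

\textbf{Step 2.} Let $E_k=\|w_k\|_{3/2}^2+\|w_k\|_{L^1}$, so that $E_k\lesssim M^{1/3}$. Since $L^1\subset H^{-d}$, interpolation gives $\|w_k\|_1^2\le CE_k^{1+\theta}$ with $\theta=1/(2d+3)$. Hence the right side of (\ref{cacc}) is $\lesssim M^{\theta/3}(E_k+M)$. Moreover
\[
\|w_{k+2}\|_{3/2}\lesssim\|w_{k+1}\|_{3/2},\qquad \|w_{k+2}\|_{L^1}\le\int\eta^2w^++M\int q_M .
\]
Therefore $E_{k+2}\lesssim M^{\theta/3}E_k+M$, and $E_k\lesssim M$ for $k=4/\theta$. One more use of (\ref{cacc}) gives
\[
\|e\|_{L^2(G_\delta)}^2\le C\delta^{-N}M^{\theta/3}
\]
for a fixed $N$. We choose $\delta=M^{\theta/(6N)}$.

Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to $1$ on $\Sigma$ and supported in $\Sigma'$. Since $|e|=e+2e^-$ and $e^-\le q_0$,
\[
\int_\Sigma|e|\le\langle e,\chi_0\rangle+2\int_{G_\delta}|e|+2\int_{\Sigma'\setminus G_\delta}q_0\le CM^{1/3}+CM^{\theta/12}+\frac C{\log(1/M)} .
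\]
This proves a).

\textbf{Step 3.} For $M\ge1$, b) follows from the $L^2$ bound. For $M<1$ we split $\Sigma$ into three parts. Where $q_M\le2q_0$ we use Theorem \ref{sharp} b). Where $2q_0<q_M\le1/M$, the integrand is at most $2|e|/\omega(M)$, and we use a). Where $q_M>1/M$, it is at most $CM^{1/2}q_M^2$, and we use Lemma \ref{energy}.

If $M\ge t$, the left side of c) is at most $Ct\|q_M\|_1\le Ct^{1/2}$. If $M<t$, then a) gives $\|\chi(q_M-q_t)\|_{L^1}\le C\omega(t)$. Since $e^{t^2\Delta}$ is a contraction of $L^1$, this case reduces to the previous one.
\end{proof}

\subsection{Estimations with respect to the problems $P$ and $P_\alpha$}

\begin{thm}\label{control}
Let $\Sigma\subset\Gamma_2$ be compact. For all $\alpha,\alpha'\in[1,\infty]$ and $M,M'>0$,
\begin{equation}\label{entropy}
\int_\Sigma q_{\alpha,M}\log(2+q_{\alpha,M})\le C,
\end{equation}
\begin{equation}\label{stab}
\|q_{\alpha,M}-q_{\alpha',M'}\|_{L^1(\Sigma)}\le C\,\omega\big(\|g_{\alpha,M}-g_{\alpha',M'}\|_H+\|u_{\alpha,M}-u_{\alpha',M'}\|_H\big).
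\end{equation}
\end{thm}

\begin{proof}
Take an open set $O$ with $\Sigma\subset O\Subset\Gamma_2$. By Theorem \ref{reduction}, each optimal flux coincides in $O$ with the solution of (\ref{pen}) for a datum $\phi$ whose norms are bounded independently of $\alpha$ and $M$. So (\ref{entropy}) follows from Theorem \ref{uniform} b).

Let $q,q'$ be the two fluxes in (\ref{stab}) and let $\varepsilon$ be the argument of $\omega$. By (\ref{entropy}) and Lemma \ref{basic} b) we may assume $0<\varepsilon\le1$. Take $\chi\in C_c^\infty(O)$ equal to $1$ on $\Sigma$. Theorem \ref{uniform} c) and Lemma \ref{basic} b) give
\[
\|\chi(q-q')\|_{L^1}\le C\omega(t)+Ct^{-3/2}\|\chi(q-q')\|_{-3/2}\le C\omega(t)+Ct^{-3/2}\varepsilon .
\]
We choose $t=\sqrt\varepsilon$.
\end{proof}

\section{\large Convergence when $M\to0$ and $\alpha\to+\infty$}

Give $H\times H$ the norm $(M_1\|g\|_H^2+\|u\|_H^2)^{1/2}$. Let $\mathcal C_\alpha$ be the closure of the convex set $\{(g,u_{(\alpha,g,q)}):g\in H,\ q\in U_{ad}\}$, and let $(g_{\alpha,0},u_{\alpha,0})$ be the projection of $(0,z)$ onto $\mathcal C_\alpha$.

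\begin{thm}\label{conv}
Fix $\alpha\in[1,\infty]$. When $M\to0$, $(g_{\alpha,M},u_{\alpha,M})$ converges to $(g_{\alpha,0},u_{\alpha,0})$ in $H\times H$, and $q_{\alpha,M}$ converges strongly in $L^1_{loc}(\Gamma_2)$ to a function $q_{\alpha,0}\ge0$. The estimations (\ref{entropy}) and (\ref{stab}) hold for all $M,M'\ge0$.
\end{thm}

\begin{proof}
For every admissible $(g,q)$ we have $J_{\alpha,0}(g_{\alpha,M},q_{\alpha,M})\le J_{\alpha,M}(g,q)\to J_{\alpha,0}(g,q)$. So the pairs $(g_{\alpha,M},u_{\alpha,M})$ form a minimizing family for the distance from $(0,z)$ to $\mathcal C_\alpha$, and they converge to the projection. By (\ref{stab}), the fluxes form a Cauchy family in each $L^1(\Sigma)$. The estimations pass to the limit, (\ref{entropy}) by Fatou's lemma.
\end{proof}

Suppose now that the portions are separated. The solution of the homogeneous boundary value problem with source in $H$ is bounded in $H^2$ near $\Gamma_2$, uniformly in $\alpha$. By duality,
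\begin{equation}\label{ext}
\|u_{(\alpha,g,q)}-u_{(\alpha,g,q')}\|_H\le C\|q-q'\|_{-3/2}.
\end{equation}
So the state and $J_{\alpha,0}$ extend by continuity to $q\in H^{-3/2}(\Gamma_2)$. By the argument of Lemma \ref{basic} b), the cone $\mathcal U=\{q\in H^{-3/2}(\Gamma_2):q\ge0\}$ contains every nonnegative measure whose very weak state lies in $H$.

\begin{thm}\label{rates}
Let $\Gamma_1$ and $\Gamma_2$ be separated, and let $b\in H^{3/2}(\Gamma_1)$. For all $\alpha\in[1,\infty]$ and $M\ge0$:

i) $(g_{\alpha,0},q_{\alpha,0})$ is the unique minimizer of $J_{\alpha,0}$ in $H\times\mathcal U$, and $q_{\alpha,0}\in L\log L(\Gamma_2)$.

ii) $\|q_{\alpha,M}-q_{\alpha,0}\|_{L^1(\Gamma_2)}\le C\omega(M)$.

iii) $\|q_{\alpha,M}-q_{\infty,M}\|_{L^1(\Gamma_2)}\le C\omega(1/\alpha)$.
\end{thm}

\begin{proof}
We can now take $\Sigma=O=\Gamma_2$ and $\chi=1$ on $\Gamma_2$.

\textbf{Step 1.} Smoothing by the heat semigroup shows that $U_{ad}$ is dense in $\mathcal U$. By (\ref{ext}) and Lemma \ref{basic} b), the map $(g,q)\mapsto(g,u_{(\alpha,g,q)})$ is a homeomorphism of $H\times\mathcal U$ onto $\mathcal C_\alpha$. So i) follows from Theorem \ref{conv}.

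\textbf{Step 2.} Let $(g,q,u)$ and $(g',q',u')$ be optimal for $M>0$ and $M'=M/2$. By Theorem \ref{reduction} and Lemma \ref{energy}, $\|q\|_Q+\|q'\|_Q\le CM^{-1/6}$. Adding the two optimality conditions, we get
\[
\|u-u'\|_H^2+M_1\|g-g'\|_H^2\le(Mq-M'q',q'-q)_Q\le CM^{2/3}.
\]
A dyadic sum gives $\|u_{\alpha,M}-u_{\alpha,0}\|_H+\|g_{\alpha,M}-g_{\alpha,0}\|_H\le CM^{1/3}$, and (\ref{stab}) proves ii).

\textbf{Step 3.} In iii) we may assume that $M>0$ and that $\alpha$ is large. For any control $(g,q)$, the difference $y=u_{(\alpha,g,q)}-u_{(\infty,g,q)}$ satisfies
\[
a_\alpha(y,v)=-\int_{\Gamma_1}v\,\partial_nu_{(\infty,g,q)}\qquad\forall v\in V .
\]
Take $v=y$ and use $H^2$ regularity near $\Gamma_1$. This gives
\[
\|y\|_V\le C\alpha^{-1/2}\big(1+\|g\|_H+\|u_{(\infty,g,q)}\|_H\big).
\]
For large $\alpha$, absorption allows us to replace $u_{(\infty,g,q)}$ by $u_{(\alpha,g,q)}$ on the right. By Lemma \ref{basic} a), both $\|y\|_H$ and $|J_{\alpha,M}-J_{\infty,M}|$ are then at most $C\alpha^{-1/2}$ at each of the two optimal controls. Hence
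\[
J_{\infty,M}(g_{\alpha,M},q_{\alpha,M})-J_{\infty,M}(g_{\infty,M},q_{\infty,M})\le C\alpha^{-1/2}.
\]
The cost is strongly convex in $(g,u)$, uniformly in $M$. So $\|u_{\alpha,M}-u_{\infty,M}\|_H+\|g_{\alpha,M}-g_{\infty,M}\|_H\le C\alpha^{-1/4}$, and (\ref{stab}) proves iii).
\end{proof}

\section{\large Optimality of the Estimations}

\subsection{The obstacle problem}

We return to the setting of Subsection 3.1. Let $B\subset\Gamma$ be a small coordinate ball, with coordinates $(x',x_d)$ and $|x_d|\le1$. Let $\sigma$ be a probability measure with a smooth compactly supported density on $B\cap\{x_d=0\}$. Take $\chi_0\in C_c^\infty(B)$ with values in $[0,1]$ and equal to $1$ near $\supp\sigma$. Put
\[
\psi=\chi_0x_d^2+1-\chi_0,\qquad e_\beta(t)=t^{1+\beta}\ \text{ if }\beta<1,\qquad e_1(t)=t^2\log(e/t).
\]

The distribution $T\sigma$ is conormal to $\{x_d=0\}$. Near $\supp\chi_0$ it therefore has the form $\int e^{ix_d\tau}m(x',\tau)\,d\tau$ with a symbol $m$ of order $-2-\beta$, see H\"ormander (1985, Section 18.2). Its Taylor polynomial $\int(1+ix_d\tau)m\,d\tau$ is smooth, and the remainder is at most
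\[
C\int\min(|x_d\tau|^2,|x_d\tau|)\,|m|\,d\tau\le Ce_\beta(|x_d|).
\]
So there is $\phi_0\in C^\infty(\Gamma)$ with $|T\sigma-\phi_0|\le Ce_\beta(\sqrt\psi)$. For small $\varepsilon>0$ define the continuous function
\[
Z=\psi+\varepsilon(T\sigma-\phi_0).
\]
Let $\ell=C\varepsilon^{1/(1-\beta)}$ if $\beta<1$, and $\ell=Ce^{-c/\varepsilon}$ if $\beta=1$. Distinguishing $\sqrt\psi\ge\ell$ from $\sqrt\psi<\ell$, we get
\begin{equation}\label{Z}
Z=0\ \text{ on }\supp\sigma,\qquad |Z-\psi|\le C\varepsilon e_\beta(\sqrt\psi),\qquad Z\ge\psi/2-\ell^2 .
\end{equation}

\begin{lem}\label{block}
For small $\varepsilon$ there is a solution $(\mu_\varepsilon,W_\varepsilon)$ of (\ref{obstacle}) with $O=\Gamma$, supported in $B$, with the following properties. The measures $\mu_\varepsilon$ are bounded in $H^{-s}$, and the data are bounded in every $C^j(\Gamma)$, independently of $\varepsilon$. The set $E=\{\psi\le4\ell^2\}$ satisfies $\mu_\varepsilon(E)\ge\varepsilon/4$ and $|E|\le C\ell$.
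\end{lem}

\begin{proof}
Let $\mu$ minimize $\frac12\langle T\mu,\mu\rangle+\langle\psi-\varepsilon\phi_0,\mu\rangle$ over nonnegative $\mu\in H^{-s}$. It satisfies (\ref{obstacle}) with $W=T(\mu-\varepsilon\sigma)+Z$. From $\langle W,\mu-\varepsilon\sigma\rangle\le0$ and (\ref{Z}),
\[
c\|\mu-\varepsilon\sigma\|_{-s}^2+\frac12\int\psi\,d\mu\le\ell^2\mu(\Gamma).
\]
In particular $|\mu(\Gamma)-\varepsilon|^2\le C\ell^2\mu(\Gamma)$. Since $\ell^2=o(\varepsilon)$, we get $\varepsilon/2\le\mu(\Gamma)\le2\varepsilon$. Chebyshev's inequality gives $\mu(E)\ge\mu(\Gamma)/2$.

The kernel of $T$ is bounded below, so $W\ge\psi-C\varepsilon$ and $\supp\mu\subset\{\psi\le1/2\}$. Take a nonnegative $\xi\in C_c^\infty(B)$ equal to $1$ near this set. Put $\mu_\varepsilon=\mu$ and $W_\varepsilon=\xi W$. The corresponding datum is $\xi(\psi-\varepsilon\phi_0)+(\xi-1)T\mu$, which is bounded in every $C^j$.
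\end{proof}

Apply Lemma \ref{block} in disjoint balls $B_j$ contained in a fixed ball. Choose $a_j>0$ so small that $a_j$ times the $H^{-s}$ bound and the $C^j$ bound in $B_j$ is at most $2^{-j}$. For \emph{any} sufficiently small $\varepsilon_j$, the sums
\begin{equation}\label{sum}
\mu=\sum_ja_j\mu_{j,\varepsilon_j},\qquad W=\sum_ja_jW_{j,\varepsilon_j}
\end{equation}
solve (\ref{obstacle}) with some $\phi\in C^\infty(\Gamma)$. Moreover $\mu(E_j)\ge a_j\varepsilon_j/4$ and $|E_j|\le C_j\ell_j$.

\begin{thm}\label{opt1}
If $\beta<1$, there is a datum $\phi\in C^\infty(\Gamma)$ for which the density $q$ belongs to no $L^p$ with $p>1/\beta$. If $\beta=1$ and $\Phi\ge0$ is continuous with $\Phi(t)/(t\log t)\to\infty$, there is a datum $\phi\in C^\infty(\Gamma)$ for which $\int\Phi(q)=\infty$. Corollary \ref{euclid} is sharp in the same sense.
\end{thm}

\begin{proof}
We use (\ref{sum}). If $\beta<1$, H\"older's inequality gives $\int_{E_j}q^p\ge c_j\ell_j^{1-p\beta}$. We choose $\varepsilon_j$ so that this exceeds $j$ for $p=1/\beta+1/j$.

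If $\beta=1$, let $\lambda_j=a_j\varepsilon_j/(8C_j\ell_j)$. The set $E_j\cap\{q\ge\lambda_j\}$ carries mass at least $a_j\varepsilon_j/8$. So
\[
\int\Phi(q)\ge\frac{a_j\varepsilon_j}8\inf_{t\ge\lambda_j}\frac{\Phi(t)}t .
\]
When $\varepsilon_j\to0$ with $j$ fixed, $\varepsilon_j\log\lambda_j$ has a positive limit. Hence the right side can be made larger than $j$.

For the last assertion, carry out the construction in a chart of a flat torus. In $\mathbb R^d$ we then have $(-\Delta)^sW=\mu+R$ with $R$ smooth. Let $\varphi\in H^s(\mathbb R^d)$ solve $(-\Delta)^s\varphi=-R$ in a ball $U$ containing the supports, and take $u=W+\varphi$.
\end{proof}

\subsection{The problems $P$ and $P_\alpha$}

Let $T$ be the operator of Section 2, and let $b$ be constant. We produce targets as follows. Let $\mu\in H^{-3/2}(\Gamma)$ be nonnegative with compact support in $\Gamma_2$, and let $\phi\in C^\infty(\Gamma)$. For a real $y\in C^\infty(\overline\Omega)$ put
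\begin{equation}\label{ansatz}
u=y-\re\mathcal P\mu,\qquad p=M_1\Delta y-\kappa^{-1}\im\mathcal P\mu,\qquad g=-p/M_1,\qquad z=y+M_1\Delta^2y .
\end{equation}
Then $-\Delta u=g$, $-\Delta p=u-z$, $p\in H^2(\Omega)$ and $z\in C^\infty(\overline\Omega)$. The four traces $y$, $\partial_ny$, $\Delta y$, $\partial_n\Delta y$ can be prescribed freely. On $\Gamma_2$ we take $\partial_ny=\partial_n\Delta y=0$ and $M_1\Delta y=-\phi$, so that
\[
-\partial_nu=\mu,\qquad \partial_np=0,\qquad -p=T\mu+\phi\qquad\text{on }\Gamma_2 .
\]

\begin{thm}\label{opt2}
Let $b$ be constant and let $\Sigma\subset\Gamma_2$ be a closed ball. Let $\Phi$ be as in Theorem \ref{opt1}, and let $\omega_1>0$ satisfy $\omega_1(M)=o(\omega(M))$ when $M\to0$. There is $z\in C^\infty(\overline\Omega)$ such that, for every $\alpha\in[1,\infty]$,
\[
\int_\Sigma\Phi(q_{\alpha,0})=\lim_{M\to0}\int_\Sigma\Phi(q_{\alpha,M})=\infty,\qquad
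\limsup_{M\to0}\frac{\|q_{\alpha,M}-q_{\alpha,0}\|_{L^1(\Sigma)}}{\omega_1(M)}=\infty .
\]
\end{thm}

\begin{proof}
\textbf{Step 1.} Take $\mu$, $W$ and $\phi$ from (\ref{sum}), with supports in $\Sigma$. Near $\Gamma_1$ we have $\mu=W=0$, so the smooth function $b+\re\mathcal P\mu$ has there the three traces required of $y$. We choose $y$ equal to it near $\Gamma_1$. Then $u=b$ and $p=0$ near $\Gamma_1$. We claim that $q_{\alpha,0}=\mu$.

Let $\xi\in C^\infty(\overline\Omega)$ be equal to $1$ near $\Sigma$ and to $0$ near $\Gamma_1$, with $\partial_n\xi=0$. Let $q_k\ge0$ be smooth functions supported near $\Sigma$, with $q_k\to\mu$ in $H^{-3/2}$. The function $u_k=u-\xi\re\mathcal P(q_k-\mu)$ is smooth. It is the state of $(g_k,q_k)$, where $g_k=-\Delta u_k$. Also $(g_k,u_k)\to(g,u)$ in $H\times H$. So $(g,u)\in\mathcal C_\alpha$.

For every $(g',q')\in H\times U_{ad}$ with state $u'$,
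\[
(u-z,u')_H+M_1(g,g')_H=a(p,u')-(p,g')_H=(q',W)_Q\ge0 .
\]
Along $(g_k,q_k)$ the right side tends to $\langle\mu,W\rangle=0$. Hence $(u-z,u'-u)_H+M_1(g,g'-g)_H\ge0$, and $(g,u)$ is the projection of $(0,z)$ onto $\mathcal C_\alpha$. The claim follows from Lemma \ref{basic} b).

\textbf{Step 2.} For small $\varepsilon_j$, the first assertion follows from Theorems \ref{opt1} and \ref{conv} and Fatou's lemma. Put $m_j=(C_j\ell_j)^{1/2}$, so that $|E_j|\le m_j^2$. When $\varepsilon_j\to0$ with $j$ fixed, $\varepsilon_j\log(1/m_j)$ has a positive limit. So we may also require $m_j^{1/2}+\omega_1(m_j)\le a_j\varepsilon_j/j$ and $m_j\to0$. By Lemma \ref{basic} a), $\int_{E_j}q_{\alpha,m_j}\le Cm_j^{1/2}$. Thus, for large $j$,
\[
\|q_{\alpha,m_j}-q_{\alpha,0}\|_{L^1(\Sigma)}\ge a_j\varepsilon_j\Big(\frac14-\frac Cj\Big)\ge\frac j8\,\omega_1(m_j).\qedhere
\]
\end{proof}

\begin{thm}\label{opt3}
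Let $\Gamma_1$ and $\Gamma_2$ be separated, and let $b$ be constant. There are $c>0$ and targets $z^\alpha$, defined for all large finite $\alpha$ and bounded in every $C^j(\overline\Omega)$, such that the optimal fluxes for the target $z^\alpha$ satisfy
\[
\lim_{M\to0}\|q_{\alpha,M}-q_{\infty,M}\|_{L^1(\Gamma_2)}=\|q_{\alpha,0}-q_{\infty,0}\|_{L^1(\Gamma_2)}\ge\frac c{\log\alpha}.
\]
\end{thm}

\begin{proof}
The equality follows from Theorem \ref{conv}. For the inequality we place the Dirichlet flux on a very thin strip, and show that the Robin condition moves a fixed fraction of it off the strip.

\textbf{Step 1.} Consider the functions $Y=\mathcal P\varrho$, with $\varrho$ smooth, complex and supported in $\Gamma_1$. By unique continuation, their restrictions to any open subset of $\Gamma_2$ form an infinite dimensional complex space. So the functions $\phi_1=-\kappa^{-1}\im Y$ form an infinite dimensional real space there. Take one of them which has no zero in a small ball, and another which is not proportional to it in that ball. Their quotient has a noncritical point, so some linear combination $\phi_1$ vanishes at that point with nonzero gradient. We fix the corresponding $Y$. We build $B$, $\sigma$, $\psi$ and $Z$ with the coordinate $x_d=\phi_1$, so that $|\phi_1|\le C\sqrt\psi$ on $\Gamma_2$.

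Let $t=1/\alpha$ and $\varepsilon=c_1/\log\alpha$, with $c_1$ so small that $\ell\le t^3$ for large $\alpha$. Use (\ref{ansatz}) with $\mu=\varepsilon\sigma$ and $\phi=\psi-\varepsilon\phi_0$. Choose the four traces of $y$ on $\Gamma_1$ so that $w=u+i\kappa p$ satisfies
\[
w=b,\qquad \partial_nw=-Y-t\,\partial_nY\qquad\text{on }\Gamma_1 .
\]
The resulting targets $z^\alpha$ are bounded in every $C^j$. Both $w$ and $w'=w+tY$ satisfy (\ref{complex}) with flux $\varepsilon\sigma$. On $\Gamma_1$, the first satisfies the Dirichlet conditions and the second satisfies $-\partial_nw'=\alpha(w'-b)$. So they give a state and its adjoint state for $P$ and for $P_\alpha$ respectively. On $\Gamma_2$ these adjoint states equal $-Z$ and $-(Z+t\phi_1)$.

\textbf{Step 2.} In either problem, let $(\hat g,\varepsilon\sigma)$ be the control just constructed, with state $\hat u$ and adjoint state $\hat p$. We have $\hat g=-\hat p/M_1$, and $\hat p=0$ on $\supp\sigma$. So for every $(g,q)\in H\times\mathcal U$ with state $u$, the cost $J$ for $M=0$ satisfies
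\begin{equation}\label{expand}
J(g,q)-J(\hat g,\varepsilon\sigma)=\frac12\|u-\hat u\|_H^2+\frac{M_1}2\|g-\hat g\|_H^2-\int_{\Gamma_2}\hat p\,dq .
\end{equation}
Let $E=\{\psi\le t^4\}$. For $P$, (\ref{expand}) gives $\int Zq_{\infty,0}\le0$. The masses of the optimal fluxes are bounded, so (\ref{Z}) yields
\begin{equation}\label{dir}
\int_{\Gamma_2\setminus E}q_{\infty,0}\le C\ell^2t^{-4}\le Ct^2 .
\end{equation}

For $P_\alpha$, let $\sigma'$ be the translate of $\sigma$ to $\{x_d=-t/2\}$. The Fourier transform in $x_d$ gives $\|\sigma'-\sigma\|_{-3/2}^2\le Ct^2\log\alpha$. By (\ref{Z}), $Z+t\phi_1\le-t^2/4+Cc_1t^2$ on $\supp\sigma'$. By (\ref{ext}), the right side of (\ref{expand}) at $(\hat g,\varepsilon\sigma')$ is therefore at most $\varepsilon t^2(Cc_1-1/4)$. This is at most $-\varepsilon t^2/8$ if $c_1$ is small.

The optimal control does at least as well. Also $Z+t\phi_1\ge\psi/2-\ell^2-Ct\sqrt\psi$, which is at least $-Ct^3$ on $E$ and at least $-Ct^2$ on all of $\Gamma_2$. Hence
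\[
-\frac{\varepsilon t^2}8\ge\int_{\Gamma_2}(Z+t\phi_1)\,q_{\alpha,0}\ge-Ct^3-Ct^2\int_{\Gamma_2\setminus E}q_{\alpha,0}.
\]
So $\int_{\Gamma_2\setminus E}q_{\alpha,0}\ge c\varepsilon$ for large $\alpha$. Together with (\ref{dir}), this proves the theorem.
\end{proof}

\end{document}
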